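# Trading Backward Error for Conditioning: Linear Least Squares and Demmel's Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Grcar asked how linear least squares can be reconciled with Demmel's conjecture that a condition number behaves like $K$, the reciprocal relative distance to an ill-posed problem. For the exact solution the conjecture is false: the condition number can have order $K^3$. This paper shows that the conjectured upper bound returns, up to a logarithm, when the solution is allowed a backward error equal to a fraction $\eta\le 1/4$ of that distance.

For full rank problems with nonzero solutions, an explicit nonlinear regularization has condition number at most $6(K/\eta)\log(1+\eta K^2)$ in all dimensions. It enlarges the residual by at most the factor $\sqrt{1+\eta^2}$. For $m\times n$ matrices with $m>n\ge2$, and for $K\ge10$, no method with the same backward error improves this worst case by more than a factor of 90. Methods that are linear in the right side still have order $K^3$.

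The phenomenon is general. Every problem whose solution map is continuous, nonvanishing, homogeneous and semialgebraic has a method with the same backward error and with condition number at most $C(K/\eta)(1+\log K)$. The constant $C$ depends on the problem and is not estimated. Applications are made to rank deficient least squares and to defective eigenvalues.

**Keywords:** backward errors, condition numbers, distance to ill-posedness, linear least squares, Lipschitz triangulation, regularization.

## 1 Introduction

**Two Measures of Difficulty.** A numerical problem may be called difficult because its solution is sensitive to the data, or because the data are near those of an ill-posed problem. For linear equations the two measures coincide. Demmel [5] found them closely related for several other problems and proposed that the relationship is general.

Least squares does not fit this pattern. The relative distance to a rank deficient matrix is $1/\kappa_2$, yet since Golub and Wilkinson [11] it has been known that the sensitivity can involve $\kappa_2^2$. After determining the condition number, Grcar [13, §7.3, question 10] asked whether it can be reconciled with Demmel's conjecture.

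This paper answers by means of backward error. Uncertain data give no reason to prefer their own exact solution to the exact solution of nearby data. It is therefore natural to ask how well conditioned a solution can be made when a specified backward error is allowed.

**Least Squares.** Suppose $A$ has full column rank and $x_0\ne0$ minimizes $\|b-Au\|$, with residual $r_0$. The distance from $A$ to a matrix for which the solution is not unique or is zero, and the reciprocal relative distance, are

$$d=\min\Big\{\sigma_{\min},\ \frac{\|A^tb\|}{\|b\|}\Big\},\qquad K=\frac{\|A\|}{d}.$$

For $0<\eta\le1/4$, Theorem 4.3 constructs a function $x(A)$ with backward error at most $\eta d$ and residual at most $\sqrt{1+\eta^2}\,\|r_0\|$. Its relative condition number satisfies

$$\chi\ \le\ \frac{6K}{\eta}\log(1+\eta\kappa_2^2)\ \le\ \frac{6\,\kappa_2\sec\theta}{\eta}\log(1+\eta\kappa_2^2), \tag{1}$$

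where $\theta$ is the angle between $b$ and the column space. Thus, for fixed $\eta$ and $\theta$, the factor $\kappa_2^2$ is replaced by $\kappa_2\log\kappa_2$. For $m>n\ge2$ and $K\ge10$, Theorem 4.4 shows that the best possible worst case has the order

$$\frac K\eta\log(1+\eta K^2),$$

uniformly in $\eta$, $K$ and the dimensions. This expression tends to $K^3$ as $\eta\to0$.

**General Problems.** Theorem 3.6 gives the bound $C(K/\eta)(1+\log K)$ for every continuous, nonvanishing, homogeneous, semialgebraic solution map. Only the magnitude of the solution needs the logarithm, and least squares shows that it cannot be removed.

The proof rests on a smoothing theorem, Theorem 3.5. Averaging a function over balls of radius $\rho$ bounds its derivative by a multiple of its oscillation divided by $\rho$. However, an average of solutions need not solve any nearby problem. For continuous semialgebraic functions, the same bound is obtained here using only exact solutions of nearby problems.

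**Scope.** The results concern the sensitivity of the selected solution. They do not recover the exact solution more accurately from perturbed data. The general construction is an existence proof. The least squares construction is explicit and costs one singular value decomposition and one scalar equation; its rounding errors are not analyzed.

**Plan of This Paper.** Section 2 fixes the terminology. Section 3 proves the general theorems. Section 4 treats least squares and can be read independently of Section 3. Both begin with the relevant literature. Section 5 gives applications, and Section 6 has a summary and open questions.

## 2 Numerical Analysis Background

A *problem* is a continuous solution map $f:U\to\mathbb R^n$ on an open set $U\subseteq\mathbb R^N$ of data. The complement $\Sigma$ of $U$ is the *ill-posed set*. When it is not empty, put

$$d(y)=\operatorname{dist}(y,\Sigma),\qquad K(y)=\|y\|/d(y).$$

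Norms are Euclidean for vectors and spectral for matrices, and $B(y,\rho)$ is a closed ball.

A *method* is any function $g:U\to\mathbb R^n$. It has *backward error at most* $\rho$, where $\rho$ is a function on $U$, if every $y\in U$ has some $y'\in U$ with

$$g(y)=f(y')\quad\text{and}\quad\|y'-y\|\le\rho(y).$$

The absolute and relative condition numbers of $g$, in the sense of Rice [19] and [13, §2], are

$$\operatorname{lip}g(y)=\limsup_{y'\to y}\frac{\|g(y')-g(y)\|}{\|y'-y\|},\qquad \chi(g,y)=\frac{\|y\|}{\|g(y)\|}\operatorname{lip}g(y).$$

The value of $\chi$ is $\infty$ where $g$ vanishes or is discontinuous. For this reason, data with zero solutions are counted as ill posed when relative errors are discussed. Demmel's conjecture, as posed in [13], is that $\chi(f,y)$ is comparable to $K(y)$.

Two elementary facts are used throughout. A map with $\operatorname{lip}\le M$ at every point of a segment is $M$-Lipschitz there. A map that is $M$-Lipschitz on each of finitely many closed convex sets, whose union is convex, is $M$-Lipschitz on the union.

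## 3 Real Analysis of Tame Problems

### 3.1 Literature on Regularization and Parametrization

1. Kahan [15] observed that ill conditioning can be curbed by restricting the data to manifolds on which the problem's degeneracy is preserved.

2. Smoothed analysis shows that randomly perturbed data are probably far from an algebraic ill-posed set [2]. This gives no worst case bound for a solution map. Dereziński, Mahoney, Meyer and Musco [6] show that perturbations adapted to the data can reduce the *cost* of solving linear equations where oblivious ones cannot.

3. Kumabe and Yoshida [16] trade accuracy of approximation for Lipschitz continuity in graph problems.

4. Lewis and Pang [17] come closest to Theorem 3.5. For a continuous, semialgebraic, *scalar* function, they prove that its maximum over balls of radius $\epsilon$ is Lipschitz near any given point once $\epsilon$ is small. That maximum is a method with backward error $\epsilon$. For vector solutions, neither maxima nor averages need be values of $f$.

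5. Yomdin and Gromov [14] cover semialgebraic sets by charts with bounded derivatives. Triangulations with Lipschitz or smooth maps appear in [4], [18] and [23]. What is needed here is a single global map, near the identity, with bounds that are uniform over all locations and scales.

Fix an o-minimal structure on the real field in which the exponential is definable; one exists by Wilkie [25]. The definable sets and maps include the semialgebraic ones and the logarithm, and they are closed under first-order definitions. The boundary of a definable set has empty interior. See [7] for these facts.

A *definable family* consists of the fibers of one definable set. Call a collection of sets or maps *uniform* if it is contained in finitely many definable families. If one first-order formula is applied to members of uniform collections and to real parameters, then the results again form a uniform collection. All claims of uniformity below are instances of this rule.

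The main external tool is the following. It is Theorem 2.2 with Proposition 3.6 of [24], which develops [23]. It is stated in this combined form in [22, Theorem 3.1 and the proof of Lemma 3.3].

**Theorem 3.1 (Valette).** *Let $Y$ range over a definable family of subsets of $\mathbb R^k$ with empty interiors. There are definable families of homeomorphisms $\Phi$ of $\mathbb R^k$, and of a fixed number of functions $\xi_j:\mathbb R^{k-1}\to\mathbb R$, such that $\Phi(Y)$ lies in the union of the graphs of the $\xi_j$. The maps $\Phi$, $\Phi^{-1}$ and $\xi_j$ have a Lipschitz constant independent of $Y$.*

The theorem applies equally to uniform collections. Finitely many families can be merged, and any members having interior can be replaced by the empty set.

### 3.2 Uniform Reparametrization

In this section $C$ denotes constants that depend on the given collections but not on their members. The first lemma follows the classical construction of triangulations while keeping track of Lipschitz constants, in the manner of [4] and [23].

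**Lemma 3.2 (Triangulation).** *Let $X_1,\dots,X_q$ range over a uniform collection of subsets of a fixed ball in $\mathbb R^k$. There is a finite list of finite simplicial complexes with the following property. Each choice of the $X_i$ has a complex $\mathcal T$ from the list and a continuous injection $\Theta:|\mathcal T|\to\mathbb R^k$ such that:*

1. *each $X_i$ is a union of images of open simplices;*
2. *$\Theta$ is $C$-Lipschitz on each closed simplex;*
3. *the maps $\Theta$ form a uniform collection.*

*Proof.* The proof is by induction on $k$, the case $k=0$ being trivial.

(Part 1.) Apply Theorem 3.1 to the union $Y$ of the boundaries of the $X_i$, and translate so that $\Phi(0)=0$. It suffices to treat the sets $\Phi(X_i)$, which are renamed $X_i$. They and $Y$ lie in a fixed cube $[-M,M]^k$. Truncate the $\xi_j$ at $\pm M$, adjoin these two constants, and sort the functions pointwise. Then $Y$ lies in the graphs of uniform, $C$-Lipschitz functions

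$$-M=\xi_0\le\xi_1\le\dots\le\xi_J=M.$$

Apply the inductive hypothesis to $Q=[-M,M]^{k-1}$ and to its subsets

$$Z_j=\{u:\xi_j(u)=\xi_{j-1}(u)\},\qquad W_{ij}=\{u:(u,\xi_j(u))\in X_i\}.$$

This gives $\mathcal T'$ and $\Theta'$. The preimages of the closed sets $Q$ and $Z_j$ are subcomplexes. Discard the simplices outside the preimage of $Q$, and subdivide barycentrically. Now a simplex maps into $Z_j$ whenever all its vertices do.

(Part 2.) Let $\gamma_j=(\xi_j-\xi_{j-1})\circ\Theta'$. Let $\ell_j$ be affine on simplices, with value 0 at the vertices where $\gamma_j=0$ and value 1 at the others. Then $\ell_j$ and $\gamma_j$ have the same zeros, and

$$0\le\gamma_j\le C\ell_j. \tag{2}$$

Indeed, on a simplex with no zero vertex, $\ell_j=1$ and $\gamma_j\le2M$. On any other simplex, transfer the barycentric weights of a point $p$ from the nonzero vertices to a zero vertex. This reaches a zero of the Lipschitz function $\gamma_j$ within the distance $C\ell_j(p)$.

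Put $\lambda_0=0$ and $\lambda_j=\ell_1+\dots+\ell_j$. On the polyhedron $P=\{(p,z):p\in|\mathcal T'|,\ 0\le z\le\lambda_J(p)\}$ define

$$\Theta\big(p,\lambda_{j-1}(p)+\tau\big)=\Big(\Theta'(p),\ \xi_{j-1}(\Theta'(p))+\tau\,\frac{\gamma_j(p)}{\ell_j(p)}\Big),\qquad0\le\tau\le\ell_j(p),$$

where the last term is 0 if $\ell_j(p)=0$. The formulas agree where they overlap, and the last coordinate increases strictly with $z$. Hence $\Theta$ is a bijection onto the cube.

Consider two points of the $j$-th layer over one closed simplex. Omit the index $j$, and use primes for the values at the second point. If $\ell,\ell'>0$, then $\tau'\le\ell'$ gives

$$\Big|\frac{\tau\gamma}{\ell}-\frac{\tau'\gamma'}{\ell'}\Big|\le\frac\gamma\ell|\tau-\tau'|+\frac\gamma\ell|\ell-\ell'|+|\gamma-\gamma'|.$$

If $\ell'=0$, then $\tau'=0$ and the difference is at most $C|\tau-\tau'|$. By (2), $\Theta$ is $C$-Lipschitz on each of these convex pieces of $P$.

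(Part 3.) Over the open simplices, $P$ is partitioned into the graphs of the $\lambda_j$ and the open bands between them. The image of a graph lies inside or outside each $X_i$, by the choice of the $W_{ij}$. So does the image of a band, because it is connected and misses $Y$.

The polyhedron and its partition depend only on $\mathcal T'$ and the values of the $\ell_j$ at the vertices. There are finitely many possibilities. For each one, fix a triangulation $\mathcal T$ that refines the partition. ∎

**Lemma 3.3 (One Simplex).** *Let $\Delta$ be a standard simplex of positive dimension. Let $F$ range over a uniform collection of continuous maps $\Delta\to[-1,1]^n$ that have a common Lipschitz constant on the proper faces. There is a uniform collection of maps $h:\Delta\to\Delta$, equal to the identity on $\partial\Delta$, such that $h$ and $F\circ h$ are $C$-Lipschitz.*

*Proof.* (Part 1.) Apply Lemma 3.2 to the graphs of $F$ over $\Delta$ and over its faces. After the other simplices are discarded, $\Theta$ is a homeomorphism from $|\mathcal T|$ to the graph of $F$. Each face $S$ of $\Delta$ corresponds to a subcomplex $\mathcal T_S$.

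The continuous map $y\mapsto\Theta^{-1}(y,F(y))$ sends each $S$ into $|\mathcal T_S|$. A simplicial approximation $\Psi$ to it, on a subdivision of $\Delta$, does the same, because $\Psi(y)$ lies in the smallest closed simplex containing the original image.

This property of $\Psi$ involves only $\mathcal T$ and the $\mathcal T_S$, and finitely many such labeled complexes occur. Fix *one* $\Psi$ for each. Then $\Theta\circ\Psi$ is uniform and $C$-Lipschitz. It has the form $(h_0,F\circ h_0)$, where $h_0$ maps each face into itself.

(Part 2.) Write the points of $\Delta$ as $c+s(z-c)$, where $c$ is the barycenter, $z\in\partial\Delta$ and $0\le s\le1$. Define

$$h\big(c+s(z-c)\big)=\begin{cases}h_0\big(c+2s(z-c)\big)&s\le1/2,\\ (2-2s)\,h_0(z)+(2s-1)\,z&s\ge1/2.\end{cases}$$

Part 1 covers the region $s\le1/2$. On the convex part of the region $s\ge1/2$ that lies over a facet $S$, the coordinates $s$ and $z$ are Lipschitz, so $h$ is too. There $h$ takes its values in $S$, on which $F$ is Lipschitz. ∎

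**Lemma 3.4 (Many Simplices).** *Let $\mathcal N$ be a simplicial complex, possibly infinite, of dimension at most $D$. Identify its simplices with standard ones by barycentric coordinates. Suppose the restrictions of $F:|\mathcal N|\to\mathbb R^n$ to the simplices are continuous and belong to a uniform collection.*

⇒ *There is a map $H$ of $|\mathcal N|$ that sends each simplex $S$ into itself and is $C$-Lipschitz there.*

⇒ *Each component $F_j\circ H$ has Lipschitz constant at most $C\operatorname{osc}_SF_j$ on $S$, where $\operatorname{osc}=\max-\min$.*

*The constant depends only on $D$ and the collection.*

*Proof.* Let $H$ fix the vertices. Suppose it has been constructed on the simplices of dimension less than $k$, with restrictions that form a uniform collection. On a $k$-simplex $S$ with barycenter $c$, first extend it as a cone,

$$\widehat H\big(c+s(z-c)\big)=c+s\big(H(z)-c\big),\qquad z\in\partial S.$$

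This map is uniform and $C$-Lipschitz. Put

$$G_j=\frac{F_j\circ\widehat H-F_j(c)}{\operatorname{osc}_SF_j},$$

or $G_j=0$ if the denominator vanishes. The maps $G$ are uniform and continuous, with values in $[-1,1]^n$. They are $C$-Lipschitz on the proper faces, because the oscillation on a face is at most that on $S$.

Take $h$ from Lemma 3.3 for $G$, and set $H=\widehat H\circ h$ on $S$. This keeps the boundary values and has the required properties. The induction ends after $D$ steps. ∎

### 3.3 Smoothing by Backward Errors

**Theorem 3.5 (Backward Smoothing).** *Let $f:U\to\mathbb R^n$ be continuous and definable on an open set $U\subseteq\mathbb R^N$. There is a constant $C$, depending only on $f$, for which the following holds. Suppose $\rho:U\to(0,\infty)$ has these properties.*

1. *$\rho$ is 1-Lipschitz.*
2. *$B(y,\rho(y))\subseteq U$ for every $y\in U$.*

⇒ *There is a map $\pi:U\to U$ with $\|\pi(y)-y\|\le\rho(y)$ and $\operatorname{lip}\pi\le C$.*

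⇒ *For every $y\in U$ and every component $f_j$,*

$$\operatorname{lip}(f_j\circ\pi)(y)\ \le\ \frac{C}{\rho(y)}\operatorname{osc}_{B(y,\rho(y))}f_j. \tag{3}$$

*Proof.* (Part 1.) Let $r=\rho/10$. Choose a maximal set of points $y_i\in U$ whose open balls of radii $r_i/5$ are disjoint, where $r_i=r(y_i)$. Every $y\in U$ has some $i$ with $\|y-y_i\|<(r(y)+r_i)/5$. Since $r$ is $\frac1{10}$-Lipschitz, this implies $\|y-y_i\|<r_i/2$.

Let $I(y)=\{i:\|y-y_i\|<2r_i\}$. For $i\in I(y)$,

$$0.8\,r_i\le r(y)\le1.2\,r_i\qquad\text{and}\qquad\|y-y_i\|\le2.5\,r(y).$$

The open balls of radius $r(y)/6$ about these $y_i$ are disjoint and lie in $B(y,16r(y)/6)$. Comparing volumes gives $|I(y)|\le16^N$.

(Part 2.) Let $\mathcal N$ be the complex whose simplices are the subsets of the sets $I(y)$. Define $a:|\mathcal N|\to U$ by $a(p)=\sum p_iy_i$. It maps the simplex $I(y)$ into $B(y,\rho(y)/4)$, with Lipschitz constant at most $C\rho(y)$.

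The restrictions of $F=f\circ a$ to simplices have the form $p\mapsto f(\sum p_iz_i)$, with at most $16^N$ points $z_i$ as parameters. They therefore belong to a uniform collection that does not depend on $\rho$. Take $H$ from Lemma 3.4.

(Part 3.) Define weights

$$w_i(y)=\max\{0,\ 1-\|y-y_i\|/r_i\},\qquad p_i(y)=w_i(y)\Big/\sum_kw_k(y).$$

The denominator is at least $1/2$ by Part 1. If $\|y'-y\|\le r(y)/2$ and $w_i(y')>0$, then

$$\|y-y_i\|<r_i+r(y)/2\le1.5\,r_i+\|y-y_i\|/20,$$

so $i\in I(y)$. Thus $p$ maps a neighborhood of $y$ into the single simplex $I(y)$, with Lipschitz constant at most $C/\rho(y)$.

Set $\pi=a\circ H\circ p$. Then $\pi(y)\in B(y,\rho(y)/4)$. Multiplying Lipschitz constants gives $\operatorname{lip}\pi\le C$, and it gives (3) because $f_j\circ\pi=(F_j\circ H)\circ p$. ∎

Smoothness cannot replace definability. For $f(y)=(y,\cos y^2,\sin y^2)$ and $\rho=1$, the oscillations are at most 2. Yet on $[y,y+3]$, a continuous method with backward error at most 1 must traverse $f([y+1,y+2])$, whose length is unbounded as $y\to\infty$.

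### 3.4 Condition Numbers and Distance to Ill-Posedness

**Theorem 3.6 (Demmel's Bound, Up to a Backward Error).** *Suppose a problem has the following properties.*

1. *$U$ is an open semialgebraic cone, and $0\notin U$.*
2. *$f:U\to\mathbb R^n$ is continuous, semialgebraic and nowhere zero.*
3. *For some $e$, $f(\lambda y)=\lambda^ef(y)$ for all $\lambda>0$.*

⇒ *There is a constant $C$ such that, for every $0<\eta\le1/2$, some method $g$ has backward error at most $\eta d$ and satisfies, at every $y\in U$,*

$$\chi(g,y)\ \le\ \frac{C}{\eta}\,K(y)\,\big(1+\log K(y)\big). \tag{4}$$

⇒ *The direction of the same method satisfies $\|y\|\operatorname{lip}(g/\|g\|)(y)\le CK(y)/\eta$.*

*Proof.* The set $\{y:\|y\|=1,\ d(y)\ge1/T\}$ is compact in $U$, and is nonempty for large $T$. The maximum of $\|f\|+1/\|f\|$ over it is a nondecreasing semialgebraic function of $T$, so it grows at most like a power of $T$. Hence

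$$\big|\log\|f(y)\|-e\log\|y\|\,\big|\le C\big(1+\log K(y)\big)\qquad\text{on }U.$$

Because $0\in\Sigma$, $d(y)\le\|y\|$. Thus each $y'\in B(y,d(y)/2)$ has $1/2\le\|y'\|/\|y\|\le3/2$ and $K(y')\le3K(y)$. The oscillation of $\log\|f\|$ on this ball is therefore at most $C(1+\log K(y))$. That of each component of $f/\|f\|$ is at most 2.

Apply Theorem 3.5 to the definable map $(f/\|f\|,\ \log\|f\|)$ with $\rho=\eta d$, and let $g=f\circ\pi$. Both conclusions follow from (3) and

$$\frac{\operatorname{lip}g}{\|g\|}\le\operatorname{lip}\frac g{\|g\|}+\operatorname{lip}\log\|g\|.\qquad∎$$

No general lower bound is possible, since $\Sigma$ might contain harmless points. However, the factor $K$ cannot be avoided near accessible poles and zeros.

**Proposition 3.7 (Poles and Zeros).** *Continuing Theorem 3.6, suppose there are $y_*\in\Sigma$, a unit vector $v$, and $c,\alpha>0$ with these properties.*

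1. *$d(y_*+\tau v)\ge c\tau$ for small $\tau>0$.*
2. *$\big|\log\|f(y)\|\big|\ge\alpha\log(1/\|y-y_*\|)$ for $y\in U$ near $y_*$.*

⇒ *Every method with backward error at most $d/2$ has $\chi(g,y)\ge\alpha cK(y)/2$ at points arbitrarily near $y_*$.*

*Proof.* Otherwise $\operatorname{lip}\log\|g\|\le\alpha/(2\tau)$ at $y_*+\tau v$ for all small $\tau$. Integrating gives $\big|\log\|g\|\big|\le\frac\alpha2\log(1/\tau)+O(1)$ there. But $g(y_*+\tau v)=f(y')$ for some $y'$ within $3\tau/2$ of $y_*$, which contradicts hypothesis 2. ∎

## 4 Optimal Conditioning for Least Squares

Fix $b\ne0$. The data are the $m\times n$ matrices $A$ of full column rank with $A^tb\ne0$, and $f(A)=x_0=A^\dagger b$. The distance from $A$ to the subspace $A^tb=0$ is $\|A^tb\|/\|b\|$, so $d$ is as stated in Section 1. Since $\|A^tb\|\ge\sigma_{\min}\|b\|\cos\theta$,

$$\kappa_2\le K\le\kappa_2\sec\theta. \tag{5}$$

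### 4.1 Literature on Sensitivity and Penalties

1. Golub and Wilkinson [11] found the $\kappa_2^2$ term, and van der Sluis [20] showed that it can be attained. Geurts [9] and Gratton [12] gave Frobenius norm condition numbers. For the spectral norm, Grcar [13, Theorems 5.1 and 5.6] gives

$$\kappa_2\sec\theta\le\Big(\frac{\|r_0\|^2}{\|x_0\|^2\sigma_{\min}^2}+1\Big)^{1/2}\kappa_2\le\chi(f,A)\le\Big(\frac{\|r_0\|}{\|x_0\|\,\sigma_{\min}}+1\Big)\kappa_2. \tag{6}$$

2. Stewart [21] showed that any $x$ with $r=b-Ax\ne0$ is a least squares solution for $A+E$, where

$$E=-\,rr^tA/\|r\|^2,\qquad\|E\|=\|A^tr\|/\|r\|. \tag{7}$$

   Indeed, the new residual is parallel to $r$, and $(A+E)^tr=0$.

3. Robust least squares [3] [8] minimizes $\|b-Au\|+\rho\|u\|$, which keeps (7) at most $\rho$. Its penalty has no curvature in the radial direction. The method below spreads radial curvature over a range of magnitudes of $\|u\|$, evenly on a logarithmic scale. Related penalties of entropy type are used in online learning [10].

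### 4.2 Failure of the Conjecture for Exact Solutions

**Example 4.1.** Let $m>n\ge2$, $0<\sigma\le1/10$ and $c=\sqrt{1-\sigma^2}$. Put

$$b=\sigma e_1+c\,e_{n+1},\qquad u(\varphi)=\cos\varphi\,e_n+\sin\varphi\,e_{n+1},\qquad A(\varphi)=[\,e_1,\dots,e_{n-1},\ \sigma u(\varphi)\,].$$

For all $\varphi$, $\|A\|=1$, $d=\sigma$, and $K=\kappa_2=1/\sigma$. Moreover,

$$x_0=\sigma e_1+\frac{c\sin\varphi}{\sigma}e_n,\qquad\|A(\varphi)-A(\varphi')\|\le\sigma|\varphi-\varphi'|.$$

Every nonzero right side can be brought to this form by a scaling and an orthogonal transformation.

**Proposition 4.2 (Cubic Law).** *Always $K\le\chi(f,A)\le K^3+K$. At $A(0)$ in Example 4.1, $\chi(f,A)\ge0.99K^3$. Consequently, for $m>n\ge2$ there is no set $\Sigma'$ for which $\chi(f,A)$ is within constant factors of $\|A\|/\operatorname{dist}(A,\Sigma')$ throughout $U$.*

*Proof.* The general bounds follow from (5), (6), and $\|x_0\|\ge\|A^tb\|/\|A\|^2\ge d\|b\|/\|A\|^2$. At $A(0)$, $\|r_0\|=c$ and $\|x_0\|=\sigma$, so (6) gives $\chi\ge c/\sigma^3$.

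A set $\Sigma'$ as described would miss $U$, because $\chi$ is finite there. Then $\operatorname{dist}(A,\Sigma')\ge d$, which would force $\chi=O(K)$. ∎

### 4.3 A Method Without $\kappa_2^2$

For $0<\eta\le1/4$, define

$$R=\|r_0\|,\quad\beta=\|A^tb\|,\quad s=\frac\beta{\sigma_{\max}^2},\quad w=\frac{\eta\beta}{\sigma_{\min}^2},\quad L=\log\Big(1+\frac ws\Big)=\log(1+\eta\kappa_2^2),$$

and for $\nu\ge0$,

$$\psi(\nu)=\frac1L\log\frac{1+\nu/s}{1+\nu/(s+w)}=\int_0^1\frac{\nu}{\nu+s^{1-\tau}(s+w)^\tau}\,d\tau. \tag{8}$$

This function is concave and increasing, with $\psi(0)=0$ and $\psi<1$.

**Theorem 4.3 (Upper Bound).** *Suppose:*

1. *$0<\eta\le1/4$;*
2. *$\rho$ is an $\eta$-Lipschitz function on $U$ with $0<\rho\le\eta d$, for example $\rho=\eta d$.*

*Let $x=g(A)$ minimize*

$$\frac12\|b-Au\|^2+\rho R\int_0^{\|u\|}\psi(\nu)\,d\nu. \tag{9}$$

⇒ *The method has backward error at most $\rho$, realized by a perturbation of rank at most one.*

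⇒ *$\|A(x-x_0)\|\le\eta\|r_0\|$, and so $\|b-Ax\|\le\sqrt{1+\eta^2}\,\|r_0\|$.*

⇒ *At every $A\in U$,*

$$\chi(g,A)\le6\,\frac{\|A\|}\rho\log(1+\eta\kappa_2^2).$$

With $\rho=\eta d$ and (5), this is equation (1).

*Proof.* Write $\sigma=\sigma_{\min}$, $\alpha=\rho R$, $\nu=\|x\|$ and $r=b-Ax$.

(Part 1.) The objective is differentiable, strictly convex and coercive. Its gradient at 0 is $-A^tb\ne0$. Thus $x$ is unique and nonzero, and it is characterized by

$$A^t(b-Ax)=\alpha\,\psi(\nu)\,x/\nu. \tag{10}$$

Hence $\|A^tr\|\le\rho R\le\rho\|r\|$. Equation (7) gives the first conclusion, which is trivial if $r=0$. Since $A^tA(x_0-x)=A^tr$,

$$\|A(x-x_0)\|\le\rho R/\sigma\le\eta R,\qquad\|x-x_0\|\le\rho R/\sigma^2. \tag{11}$$

This is the second conclusion.

(Part 2.) From $\rho\le\eta\beta/\|b\|$ follows $\alpha\le\eta\beta=\sigma^2w$. Equation (10) then gives $\beta\le\sigma_{\max}^2\nu+\eta\beta$, so $\nu\ge3s/4$.

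The inequality $\log(1+q)\ge q/(1+q)$ shows that $w\le L(s+w)$. Therefore

$$\sigma^2+\alpha\psi'(\nu)\ \ge\ \frac\alpha w+\frac\alpha L\Big(\frac1{\nu+s}-\frac1{\nu+s+w}\Big)\ \ge\ \frac{\alpha}{L(\nu+s)}\ \ge\ \frac{3\rho R}{7L\nu}. \tag{12}$$

With $\hat x=x/\nu$, the Hessian of (9) is

$$H=A^tA+\alpha\Big[\psi'(\nu)\,\hat x\hat x^t+\frac{\psi(\nu)}\nu(I-\hat x\hat x^t)\Big]\ \succeq\ A^tA+\alpha\psi'(\nu)I,$$

by the concavity of $\psi$. It follows that

$$R\,\|H^{-1}\|\le\frac{7L\nu}{3\rho},\qquad\|H^{-1}\|\le\frac1{\sigma^2},\qquad\|H^{-1}A^t\|\le\|H^{-1/2}\|\,\|H^{-1/2}A^t\|\le\frac1\sigma. \tag{13}$$

(Part 3.) Perturb $A$ by $E$, and let $\epsilon=\|E\|$. The parameters $\alpha$, $s$ and $w$ are locally Lipschitz functions of $A$. The estimates in this part omit terms that are $o(\epsilon)$.

The logarithms of $\beta$, $\sigma_{\max}$ and $\sigma_{\min}$ each change by at most $\epsilon/d$. So those of $s$, $w$ and $s+w$ change by at most $3\epsilon/d$. The derivative of $\nu/(\nu+z)$ with respect to $\log z$ has magnitude at most $1/4$. By (8), the change in $\psi$ at fixed $\nu$ satisfies

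$$\alpha|\delta\psi|\le\rho R\,\frac{3\epsilon}{4d}\le\tfrac34\eta R\,\epsilon.$$

Using each exact solution as a trial vector in the other problem gives $|\delta R|\le\|x_0\|\epsilon$. With (11),

$$|\delta\alpha|\le(\eta R+\rho\|x_0\|)\,\epsilon\le(\eta R+\eta\sigma\nu+\eta^2R)\,\epsilon.$$

(Part 4.) Equation (10) is smooth in $(x,A,\alpha,s,w)$ near the given point, even when $\alpha=0$, and $H$ is invertible. By the implicit function theorem and the uniqueness of $x$,

$$H\,\delta x=E^tr-A^tEx-(\psi\,\delta\alpha+\alpha\,\delta\psi)\,\hat x+o(\epsilon).$$

Now $\sqrt{1+\eta^2}+\frac74\eta+\eta^2\le\frac85$. Thus (13) and Part 3 give

$$\operatorname{lip}g(A)\le\tfrac85R\,\|H^{-1}\|+(1+\eta)\frac\nu\sigma\le\Big(\frac{56}{15}\frac L\rho+\frac5{4\sigma}\Big)\nu.$$

Finally $1/\sigma\le\eta/\rho\le\frac54L/\rho$, because $L\ge\eta/(1+\eta)$. Since $\frac{56}{15}+\frac{25}{16}<6$, the proof is complete. ∎

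Perturbations of $b$ need no separate treatment. For $\rho=\eta d$ the construction satisfies $g(A,\lambda Qb)=\lambda\,g(Q^tA,b)$ for orthogonal $Q$ and $\lambda>0$. A small change in $b$ is a small scaling and rotation, so the relative condition number with respect to $b$ is at most $1+\chi(g,A)$.

### 4.4 Lower Bounds for All Methods

**Theorem 4.4 (Lower Bound).** *Suppose $m>n\ge2$, $0<\eta\le1/4$ and $K\ge10$.*

⇒ *Every method with backward error at most $\eta d$ has a matrix with $K(A)=\kappa_2(A)=K$ at which*

$$\chi(g,A)\ge\frac K{15\eta}\log(1+\eta K^2).$$

⇒ *If also $\eta\ge1/K$, then every method that merely satisfies $\|b-Ag(A)\|\le\sqrt{1+\eta^2}\,\|r_0\|$ has such a matrix at which $\chi(g,A)\ge(K\log K)/(5\eta)$.*

*Proof.* Use Example 4.1 with $\sigma=1/K$, and let $x(\varphi)=g(A(\varphi))$. Suppose $\chi(g,A(\varphi))\le M<\infty$ for all $\varphi$. Then $x(\varphi)$ is continuous and $\log\|x(\varphi)\|$ is $M\sigma$-Lipschitz. The plan is to show that the last entry $x_n$ must pass from large negative to large positive values, and that $\|x\|$ is small where this entry vanishes.

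(Part 1.) In the first case, $x(\varphi)$ is the exact solution for some matrix $[B,a]$ within $\eta\sigma$ of $A(\varphi)$, where $a$ is the last column. Directly,

$$\sigma_{\min}(B)\ge\tfrac{39}{40},\qquad\|B^tb\|\le\tfrac54\sigma,\qquad\|a\|\le\tfrac54\sigma,\qquad\|B^ta\|\le\eta\sigma(1+\|a\|)\le\tfrac98\eta\sigma.$$

Hence $\|B^\dagger b\|\le\frac43\sigma$. Eliminating the first $n-1$ unknowns gives

$$x_n=\frac{a^tb-(B^ta)^tB^\dagger b}{\|(I-BB^\dagger)a\|^2}.$$

The numerator differs from $\sigma c\sin\varphi$ by at most $\eta\sigma+\frac32\eta\sigma^2\le1.2\,\eta\sigma$. The denominator is positive and at most $\frac{25}{16}\sigma^2$.

Let $q=\eta/\sigma^2$. Choose $\varphi_1\in(0,\pi/2)$ with $c\sin\varphi_1=3.3\eta+4.2\sigma^2$, which is possible because the right side is at most 0.867. Then $\varphi_1\le\frac\pi2\sin\varphi_1\le7\sigma^2(1+q)$, and

$$\pm x_n(\pm\varphi_1)\ge\frac{16}{25}\cdot\frac{2.1\eta+4.2\sigma^2}\sigma\ge\tfrac43\sigma\,(2+q).$$

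At some intermediate angle $x_n=0$, and there $\|x\|=\|B^\dagger b\|\le\frac43\sigma$. One of the endpoints is within $\varphi_1$ of that angle. Therefore $\log(2+q)\le M\sigma\varphi_1$, and

$$M\ge\frac K{7\eta}\cdot\frac{q\log(2+q)}{1+q}\ge\frac K{14\eta}\log(1+q).$$

The last step is clear for $q\ge1$. For $q\le1$ it follows from $\log(2+q)\ge(1+q)/2$ and $q\ge\log(1+q)$. This proves the first conclusion.

(Part 2.) In the second case $\|A(x-x_0)\|\le\eta$. Choose $\varphi_1\in(0,\pi/2)$ with $c\sin\varphi_1=3\eta$, so that $\varphi_1\le4.8\eta$. The columns of $A$ are orthogonal, so $\pm x_n(\pm\varphi_1)\ge2\eta/\sigma$. Where $x_n=0$, $\|x\|\le\sigma+\eta\le2\eta$. As before, $\log(1/\sigma)\le4.8\,M\sigma\eta$, which proves the second conclusion. ∎

Least squares satisfies the hypotheses of Theorem 3.6 with $e=-1$. Thus neither the logarithm nor the factor $1/\eta$ can be removed from (4).

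The method (9) is nonlinear in $b$, and this is essential. The next result covers Tikhonov regularization and all other spectral filters whose parameters depend only on $A$, whenever they meet the backward error requirement.

**Proposition 4.5 (Linear Methods).** *Suppose $m>n\ge2$ and $K\ge10$. Suppose $g(A)=G(A)\,b$, with $G$ independent of $b$, has backward error at most $d/4$ for every $b\ne0$. Then $\chi(g,A)\ge K^3/3$ for some $A$ and $b$ with $K(A)=K$.*

*Proof.* Let $A=A(\varphi)$ and $G=G(A)$, with $\sigma=1/K$. Let $v$ be a unit vector orthogonal to the columns of $A$. The right sides $v+\epsilon e_1$ have $d\le\epsilon$, so letting $\epsilon\to0$ gives $Gv=A^\dagger v=0$. Hence $Ge_{n+1}=\sin\varphi\,Gu(\varphi)$.

For a right side $Az\ne0$ there is an $E$ with $\|E\|\le\sigma/4$ and $GAz=z-(A+E)^\dagger Ez$. So $\|GAz-z\|\le\|z\|/3$. In particular $\|Ge_1\|\le4/3$ and $\|Gu(\varphi)\|\ge2/(3\sigma)$.

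Let $x_\pm(\varphi)$ be the results for the right sides $\pm\sigma e_1+ce_{n+1}$, both of which give $K(A)=K$. Their sum vanishes at $\varphi=0$ and has norm at least $4c|\sin\varphi|/(3\sigma)$. Thus one of the two has absolute condition number at least $2c/(3\sigma^2)$ at $A(0)$. Since $\|x_\pm(0)\|\le4\sigma/3$, its relative condition number is at least $c/(2\sigma^3)$. ∎

## 5 Applications

### 5.1 Evaluating the Method

By (10), the solution is the Tikhonov vector $x_\lambda=(A^tA+\lambda I)^{-1}A^tb$ whose parameter satisfies

$$\lambda\|x_\lambda\|=\rho R\,\psi(\|x_\lambda\|).$$

The left side increases from 0 to $\beta>\rho R$, and the right side does not increase. The root is therefore unique. Given a singular value decomposition and the transformed right side, each step of bisection takes $O(n)$ operations.

For example, let $\kappa_2=10^8$ and $\theta=45^\circ$. By (6), the exact solution can have condition number at least $10^{16}$. With $\eta=0.1$ the residual grows by at most half a percent, and (1) bounds the condition number by $3\times10^{11}$.

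### 5.2 Rank Deficient Problems

**Corollary 5.1 (No Rank Hypothesis).** *Let $b\ne0$ and $0<\epsilon\le1$. There is a function $x(A)\ne0$, defined for matrices of any rank with $A^tb\ne0$, that is a least squares solution for some matrix within $2\epsilon$ of $A$. For $\|A\|\le1$ it satisfies*

$$\frac{\operatorname{lip}x(A)}{\|x(A)\|}\le24\max\Big\{\frac1\epsilon,\ \frac{\|b\|}{\|A^tb\|}\Big\}\log(1+\epsilon^{-2}).$$

*Proof.* Apply Theorem 4.3, with $\eta=1/4$ and $\rho=\min\{\epsilon,d\}/4$, to the matrix $A$ stacked on $\epsilon I$ and to $b$ padded with zeros. For that matrix $\rho=\frac14\min\{\epsilon,\|A^tb\|/\|b\|\}$, and $\kappa_2^2\le2/\epsilon^2$ when $\|A\|\le1$. This gives the inequality.

Let $r=b-Ax$. If $\|r\|\le\epsilon\|x\|$, then the perturbation $rx^t/\|x\|^2$ has norm at most $\epsilon$ and makes the residual zero. Otherwise the stacked problem has $R\le\sqrt2\|r\|$. Equation (10) then gives $\|A^tr\|\le\epsilon^2\|x\|+\rho R\le2\epsilon\|r\|$, so (7) applies. ∎

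### 5.3 Defective Eigenvalues

The eigenvalues of a defective matrix can have infinite condition numbers. Theorem 3.5 makes them finite for all matrices at once. Spectra are compared by the optimal matching distance.

**Corollary 5.2 (Lipschitz Spectra).** *For each $n$ there is a constant $C_n$ with the following property. For $0<\epsilon\le1$ there is a map $\pi$ of the complex $n\times n$ matrices, with $\|\pi(A)-A\|\le\epsilon$, such that the spectrum of $\pi(A)$ has Lipschitz constant at most $C_n\epsilon^{1/n-1}$ on the ball $\|A\|\le1$. The exponent cannot be improved.*

*Proof.* Let $f(A)$ list the sorted real parts and the sorted imaginary parts of the eigenvalues. It is continuous and semialgebraic. The spectra of $A$ and $A'$ can be matched within

$$4\,(\|A\|+\|A'\|)^{1-1/n}\,\|A-A'\|^{1/n} \tag{14}$$

by [1, Theorem VIII.1.5]. So the components of $f$ oscillate by at most $16\epsilon^{1/n}$ on $B(A,\epsilon)$ when $\|A\|\le1$. Apply Theorem 3.5 with $\rho=\epsilon$.

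Fix $A$, and take $A'$ sufficiently near it. Let $\lambda$ and $\lambda'$ be optimally matched eigenvalues of $\pi(A)$ and $\pi(A')$. Among the real parts of the eigenvalues of $\pi(A)$, the nearest to $\operatorname{Re}\lambda'$ is $\operatorname{Re}\lambda$, and likewise for the imaginary parts. Hence

$$|\lambda-\lambda'|\le\sqrt2\,\|f(\pi(A))-f(\pi(A'))\|_\infty.$$

Equation (3) now gives the bound at each point, and therefore on the convex unit ball.

For sharpness, let $\epsilon\le25^{-n}$. Compare a nilpotent Jordan block $J$ with $J+25^n\epsilon\,e_ne_1^t$, whose eigenvalues have modulus $25\epsilon^{1/n}$. By (14), a perturbation of size $\epsilon$ moves each spectrum by at most $12\epsilon^{1/n}$. Every choice of $\pi$ thus gives a Lipschitz constant of at least $25^{-n}\epsilon^{1/n-1}$. ∎

## 6 Conclusion

### 6.1 Summary

No choice of ill-posed set makes Demmel's conjecture true for exact least squares solutions when $m>n\ge2$ (Proposition 4.2). The excess sensitivity comes from rapid transitions across thin layers of data, and a backward error allows those transitions to be spread out.

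For continuous, nonvanishing, homogeneous, semialgebraic problems, what remains is at most a multiple of $(K/\eta)(1+\log K)$ (Theorem 3.6). The logarithm counts the orders of magnitude through which the solution must pass. For least squares the whole tradeoff is determined within an absolute constant (Theorems 4.3 and 4.4), and attaining it for fixed $\eta$ requires a method that is nonlinear in $b$ (Proposition 4.5).

### 6.2 Open Questions

1. For rational solution maps, can the constant in Theorem 3.5 be bounded by a polynomial in the degree and the dimensions?

2. Is there an efficiently computable map in Corollary 5.2, and how small can $C_n$ be?

3. Which other problems have explicit methods like (9), with constants independent of dimension? Constrained and total least squares are natural candidates.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $f$, $g$ | exact solution map, and a method |
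| $U$, $\Sigma$ | well-posed and ill-posed data |
| $d$, $K$ | distance to $\Sigma$, and reciprocal relative distance |
| $\rho$, $\eta$ | allowed backward error, and its bound as a fraction of $d$ |
| $\operatorname{lip}$, $\chi$ | absolute and relative condition numbers |
| $\kappa_2$ | $\sigma_{\max}/\sigma_{\min}$, the matrix condition number |
| $x_0$, $r_0$ | exact least squares solution and residual |
| $\theta$ | angle between $b$ and the column space of $A$ |
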